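# The Price of Incomplete Observations in Learning Influence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many more cascades are needed to learn an influence function when each non-seed activation is observed only with probability $r$. The known PAC bound grows by a factor $r^{-4}$. We show that under the Discrete-Time Independent Cascade (DIC) model, the optimal sample complexity can grow by a factor $e^{\Omega(1/r)}$. For every sufficiently small $r$, we construct an acyclic graph with $n=2^{O(1/r^3)}$ nodes on which, at accuracy $\varepsilon=e^{-\Theta(1/r)}$, $\tilde O(n/\varepsilon)$ complete cascades suffice but $\Omega(n/\varepsilon^{5/4})$ incomplete ones are necessary. The upper bound uses an improper, exponential-time learner that needs $\tilde O(D^2n/\varepsilon)$ cascades on acyclic graphs of depth $D$ whenever $r\ge 1/2$. Under the Discrete-Time Linear Threshold (DLT) model, its bound holds for all $r$ with an extra factor $r^{-2}$. Finally, for every constant $r<1/2$ we give DIC instances with a fixed seed distribution in which lowering the rate from $1/2$ to $r$ costs a factor polynomial in $n$.

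## 1 Introduction

Rumors, products and infections travel along the edges of a network. The *influence function* gives, for each set of initial adopters, the probability that each individual is eventually reached [2]. It usually has to be estimated from past cascades, and Du et al. [3] and Narasimhan et al. [4] gave learning guarantees for this task.

Records of cascades are rarely complete. He, Xu, Kempe and Liu [1] introduced a model in which each non-seed activation is recorded independently with probability $r$, the *retention rate*. They proved that $\tilde O(n^3m/(\varepsilon^2r^4))$ cascades suffice under the DIC and DLT models on a graph with $n$ nodes and $m$ edges. This is $r^{-4}$ times the bound for complete cascades, and they concluded that random loss has only a moderate statistical cost.

That conclusion compares two upper bounds. In this paper, we compare the *optimal* sample complexities on the same graph, and call their ratio the *price* of incomplete observations. One might expect a price of about $1/r$, since the target consists of single-node probabilities and each node is seen at rate $r$.

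We show that under the DIC model, the price can be $e^{\Omega(1/r)}$. On shallow acyclic graphs with $r\ge1/2$, the bound of [1] can be improved to $\tilde O(n/\varepsilon)$ by an improper learner. No learner, however slow, extends this improvement to small $r$ at a cost polynomial in $1/r$. Under the DLT model such an extension does exist, so the two models differ even though their bounds in [1] coincide.

The exponential price uses graphs of size $2^{O(1/r^3)}$. Any fixed power of $1/r$ already occurs at constant depth and size polynomial in $1/r$. If the seed distribution is fixed, the price is unbounded for every constant $r<1/2$. None of this contradicts the theorems of [1], whose slack in $n$ and $m$ absorbs the price.

Earlier lower bounds for cascades mostly concern recovering the graph [5, 6]. Hoffmann and Caramanis [7] recover graphs from noisy activation times, and Wilinski and Lokhov [8] fit cascade models with unobserved nodes. We know of no earlier result showing a price superlinear in $1/r$.

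The closest work in technique is on *lossy population recovery*, the estimation of a distribution on bit strings from samples with erasures. We borrow the unbiased estimator of Dvir et al. [9] and the complex-analytic viewpoint of Moitra and Saks [10]. The transition at $r=1/2$ for that problem is due to Polyanskiy, Suresh and Wu [11]; see also De et al. [12]. Our exponential test function and our use of the three-lines theorem follow [11]. Those lower bounds choose an arbitrary distribution on strings. A cascade must produce its distribution with nodes that are themselves observed, and our main construction hides these nodes.

## 2 Preliminaries

### 2.1 Diffusion and Observation Models

**Diffusion.** The directed graph $G=(V,E)$ is known, and its weights $w_{uv}\in[0,1]$ are not. All our graphs are acyclic (DAGs). The *depth* is the largest number of nodes on a path.

Under the DIC model, each edge is live independently with probability $w_{uv}$. The active set $A$ consists of the nodes reachable from the seed set $S$ along live edges. Under the DLT model, the weights into each node sum to at most 1. A node becomes active when the weight of its active in-neighbors reaches an independent uniform threshold in $[0,1]$. In both models, $F_v(S)=\Pr[v\in A]$. We mean the DIC model unless we say otherwise.

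**Incomplete cascades.** The learner sees independent pairs $(S,\tilde A)$ with $S\sim\mathcal P$. The set $\tilde A$ contains $S$, and contains each node of $A\setminus S$ independently with probability $r$. For a set $B$, let $\tau_B$ be the law of the subset obtained by keeping each element independently with probability $r$.

### 2.2 Error and Sample Complexity

Write $\|f\|^2=\mathbb E_{S\sim\mathcal P}f(S)^2$. The *error* of an estimate $\hat F$ is $\frac1n\sum_v\|\hat F_v-F_v\|^2$, which equals the excess squared error of [1].

Let $M_G(r,\varepsilon)$ be the least number of cascades with which some learner has error at most $\varepsilon$ with probability at least $2/3$, for all weights and all $\mathcal P$. The learner knows $r$, may be improper, and has unlimited time. When $\mathcal P$ is fixed and known, we write $M_{G,\mathcal P}(r,\varepsilon)$. Both quantities are nonincreasing in $r$, because the learner can discard observations.

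## 3 An Exponential Price under Incomplete Observations

In this section, we state the main lower bound and explain the construction. Appendix A contains the proof.

**Theorem 1.** *There are constants $c,C>0$ such that for every $r\le c$ and every $n\ge2^{C/r^3}$, some DAG $G$ with $n$ nodes and depth at most $\lceil1/r\rceil+5$ satisfies*
$$M_G(r,\varepsilon)\ \ge\ c\,\frac n\varepsilon\,\min\{e^{c/r},\ \varepsilon^{-1/4}\}\qquad\text{for all }\varepsilon\le c .$$
*This holds even if seed sets have at most two nodes and all weights lie in $[\lambda,1-\lambda]$ with $\lambda=n^{-8}$.*

Take $n=\lceil2^{C/r^3}\rceil$ and $\varepsilon=e^{-4c/r}$. The lower bound is then $cn/\varepsilon^{5/4}$, while Theorem 3 below gives $M_G(1/2,\varepsilon)=O(r^{-5}n/\varepsilon)$. This proves the following.

**Corollary 2.** *For all sufficiently small $r$, there are a DAG $G$ with $2^{O(1/r^3)}$ nodes and an accuracy $\varepsilon=e^{-\Theta(1/r)}$ such that*
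$$M_G(r,\varepsilon)\ \ge\ e^{\Omega(1/r)}M_G(1/2,\varepsilon)\ \ge\ e^{\Omega(1/r)}M_G(1,\varepsilon).$$

**Hiding an activation.** Let $H$ be a DAG whose edges have weight 1. Let $R(h)$ be the set of nodes reachable from $h$, including $h$. Suppose that a seed activates each $h$ with a small probability, and that we shift these probabilities in proportion to real numbers $\delta_h$. To first order, the probability that anything in $H$ is active moves by $\sum_h\delta_h$. The law of the observed set moves by $\sum_h\delta_h(\tau_{R(h)}-\tau_\emptyset)$. We want the first change to be large and the second to be tiny.

Accordingly, $H$ is a *hiding graph with leak $\ell$* if some reals $\delta_h$ satisfy
$$\sum_h|\delta_h|\le3\qquad\text{and}\qquad\Big\|\tau_\emptyset-\sum_h\delta_h\tau_{R(h)}\Big\|_1\le\ell .$$

If the sets $R(h)$ were arbitrary, population recovery would give leak $e^{-\Omega(1/r)}$. However, activating several nodes together takes a trigger node, and the trigger is seen with probability $r$.

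We get around this by noting that singletons need no trigger. We find a signed combination of sets that is almost invisible and puts total absolute weight at most $1/2$ on sets of size two or more. We then replace each trigger by a copy of the whole construction. Each level of recursion halves the leak from the triggers, so $1/r$ levels give leak $e^{-\Omega(1/r)}$.

**Reading out one hidden bit.** We take $k=e^{\Omega(1/r)}$ copies of $H$, shared by $\Omega(n)$ sources. Each source stores one bit in its edges to each copy. Copy $j$ activates a hub directly. It also activates a selector $y_j$, whose own edge to the hub rarely fails.

The stored bit does not affect the probability that $y_j$ is active, so it matters to the hub only when the selector's edge fails. If $y_j$ is a seed, the hub can stay inactive only in that case. Seeding a source together with $y_j$ thus exposes one bit to the hub, and to the many leaves behind it, while the other bits stay hidden. The learner must find $\Omega(nk)$ bits, and each cascade is informative about essentially one of them.

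## 4 An Improper Learning Algorithm for Shallow Networks

In this section, we give the upper bound used in Corollary 2.

**Theorem 3.** *Let $G$ be a DAG of depth $D$, and let $\varepsilon\le1/2$.*

* *Under the DIC model with $r\ge1/2$, $M_G(r,\varepsilon)=O\big(\frac{D^2n}{\varepsilon}\log\frac n\varepsilon\big)$.*
* *Under the DLT model with any $r>0$, $M_G(r,\varepsilon)=O\big(\frac{D^2n}{r^2\varepsilon}\log\frac n{r\varepsilon}\big)$.*

**Parameterization.** For the DIC model, we learn $\Phi_U(S)=\Pr[A\cap U=\emptyset]$ for *every* node set $U$, one layer at a time. Given the functions of the earlier layers, each $\Phi_U$ has at most $n$ unknown parameters, however many edges enter $U$. The running time is exponential.

**Correcting for lost activations.** As in [9], the label
$$\xi_U=\mathbf 1[S\cap U=\emptyset]\,(1-1/r)^{|\tilde A\cap U|}\tag{1}$$
has conditional mean $\Phi_U(S)$. Indeed, each active non-seed node of $U$ contributes an independent factor with mean $(1-r)+r(1-1/r)=0$. The label lies in $[-1,1]$ when $r\ge1/2$. The DLT model needs only single nodes, which is why it tolerates small $r$. Appendix B gives the details.

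## 5 Extensions

The results of this section are proved in Appendix C. First, large graphs are not needed to exceed a given power of $1/r$.

**Theorem 4.** *For every integer $b\ge1$ and all $r$ sufficiently small in terms of $b$, some DAG of depth at most $8b+6$ with $n=r^{-O(b^2)}$ nodes has $M_G(r,\varepsilon)=\Omega(n/(r^b\varepsilon))$ for all $\varepsilon\le r^{4b}$.*

By Theorem 3, the price at $\varepsilon=r^{4b}$ is $\Omega_b(r^{-b}/\log(1/r))$.

Second, when the seed distribution is fixed, no function of $r$ alone bounds the price once $r<1/2$.

**Theorem 5.** *For every $r\in(0,1/2)$ there is $c_r>0$ with the following property. There are arbitrarily large DAGs $G$ of depth 6, each with a seed distribution $\mathcal P$ and an accuracy $\varepsilon\ge1/n$, such that*
$$M_{G,\mathcal P}(r,\varepsilon)\ \ge\ n^{c_r}\,M_{G,\mathcal P}(1/2,\varepsilon).$$

Finally, our hiding graphs are optimal up to a logarithmic factor in the exponent.

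**Theorem 6.** *For $r\le1/2$, every hiding graph, of any size, has leak at least $(r^2/12)^{2/r}$.*

Theorem 6 limits this construction only. It is not an upper bound on the price.

## 6 Conclusion and Future Work

Random loss can raise the optimal sample complexity of DIC influence functions by a factor exponential in $1/r$. Our examples are worst-case, and we have not optimized their constants.

We leave open whether $e^{\tilde O(1/r)}\cdot\tilde O(n/\varepsilon)$ cascades always suffice on shallow DAGs, which would nearly match Theorem 1. It is also open whether Theorem 3 can be made efficient or independent of the depth.

## A Proofs for Section 3

We use Le Cam's divergence $\mathrm{LC}(P,Q)=\sum(P-Q)^2/(P+Q)$, with $0/0=0$. It is at most $\|P-Q\|_1$ and does not increase under post-processing. It dominates the squared Hellinger distance, so $\mathrm{TV}(P^{\otimes M},Q^{\otimes M})^2\le M\cdot\mathrm{LC}(P,Q)$.

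### A.1 The Read-Out Network

**Masks.** Let $k\ge2$. Consider two distributions $\Pr_0,\Pr_1$ of a triple $(W,Y,Z)$, where $W$ takes finitely many values and $Z\le Y$ are bits. Let $Q_x$ be the law of $(W,Y)$ under $\Pr_x$, and put
$$\bar Q=Q_0+Q_1,\qquad \nu(w)=\Pr\nolimits_0[W=w,Z=0]-\Pr\nolimits_1[W=w,Z=0].$$
The pair is a *$k$-mask with gap* $\Delta=\sum_w\nu(w)>0$ if:

* **(M1)** $Q_0(w,0)=Q_1(w,0)$ for all $w$, and $\Pr_x[Y=1]\le1/k$.
* **(M2)** $\displaystyle\sum_w\frac{\nu(w)^2}{\bar Q(w,0)+\bar Q(w,1)}\le50\Delta^2$ and $\displaystyle\sum_w\frac{\nu(w)^2}{\bar Q(w,1)}\le50k\Delta^2$.
* **(M3)** $\mathrm{LC}(Q_0,Q_1)\le\Delta^2/k^3$.

**Ideal cascades.** Put $\zeta=1/(10k)$ and $\kappa=\Delta/(320k)$. The read-out network has $s$ sources, selectors $y_1,\dots,y_k$, a hub $v_1$, a relay $v_2$, and leaves. Each edge $(y_j,v_1)$ has weight $1-\zeta$. The edge $(v_1,v_2)$ and the edges from $v_2$ to the leaves have weight $1/2$.

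For $\rho\in(0,1]$, the distribution $\mathcal P_\rho$ gives probability $\rho/(sk)$ to each set $S_{ai}=\{a,y_i\}$, where $a$ is a source. The empty set gets the remaining probability.

Fix $x\in\{0,1\}^{s\times k}$. An *ideal cascade* from $S_{ai}$ draws independent triples $(W_j,Y_j,Z_j)\sim\Pr_{x_{aj}}$ for $j\le k$. It activates $y_j$ if $Y_j=1$, and activates the hub if some $Z_j=1$. Diffusion then continues in the read-out network. The learner sees all $W_j$ and an incomplete observation of that network.

Let $G$ contain the read-out network, with the leaves forming at least half of its nodes. We say that $G$ *implements the mask for $M$ cascades* if every $x$ has a possibly random weight vector on $G$ such that:

* **(I1)** $M$ incomplete cascades on $G$ can be simulated from $M$ ideal ones, without knowing $x$, up to total variation $0.01$.
* **(I2)** With probability at least $0.99$, $F_v(S_{ai})$ is within $\kappa/2$ of its ideal value for all leaves $v$ and all $a,i$.

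**Lemma 7.** *Let $r\le1/2$, $\varepsilon=\rho\kappa^2/50$ and $M=\lfloor10^{-11}sk/\varepsilon\rfloor$. If $G$ implements a $k$-mask for $M$ cascades, then $M_{G,\mathcal P_\rho}(r,\varepsilon)>M$.*

*Proof.* We use Assouad's method [14].

*Step 1: the influence function determines the bits.* For $e\in\{0,1\}$, let $q_e=\Pr_e[Z=0]$. Let $q_*=\Pr_e[Y=0]$, which does not depend on $e$, and put $b_e=q_*+\zeta(q_e-q_*)$. In an ideal cascade from $S_{ai}$, the hub is inactive with probability
$$\zeta\, q_{x_{ai}}\prod_{j\ne i}b_{x_{aj}} .$$
We have $1-1/k\le b_1\le b_0=b_1+\zeta\Delta\le1$. The probability is therefore at least $\zeta q_0b_1^{k-1}$ if $x_{ai}=0$, and at most $\zeta q_1(b_1^{k-1}+k\zeta\Delta)$ if $x_{ai}=1$. These values differ by at least $\zeta\Delta(b_1^{k-1}-1/10)\ge\zeta\Delta/4=8\kappa$.

A leaf is active with one quarter of the hub's probability. So there is a threshold $f$ such that the ideal leaf value is at most $f-\kappa$ if $x_{ai}=0$, and at least $f+\kappa$ if $x_{ai}=1$.

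*Step 2: the data reveal little about each bit.* Fix $S_{ai}$. Let $Y'_j$ be the state of $y_j$, so that $Y'_i=1$. We give the learner all pairs $(W_j,Y'_j)$ and
$$O=(\mathbf 1[v_1\in\tilde A],\mathbf 1[v_2\in A]).$$
The ideal cascade can be simulated from these data.

Let $\pi_0$ and $\pi_1$ be the laws of $O$ when the hub is inactive and active. Then $\pi_0$ is the point mass at $(0,0)$, and $\pi_1(0,0)\ge1/4$. Hence $\sum(\pi_0-\pi_1)^2/\pi_1\le3$. Define
$$\alpha_j(w,y)=\Pr[W_j=w,Y'_j=y],\qquad\beta_j(w,y)=\zeta^y\Pr[W_j=w,Y'_j=y,Z_j=0].$$
Since $\beta_j\le\alpha_j$ and $\beta_i\le\zeta\alpha_i$, the law of the data is
$$\bigotimes_j\alpha_j\otimes\pi_1+\bigotimes_j\beta_j\otimes(\pi_0-\pi_1)\ \ge\ \frac12\bigotimes_j\alpha_j\otimes\pi_1 .\tag{2}$$

Flipping $x_{aj}$ changes only $\alpha_j$ and $\beta_j$. By (M1) and $Z\le Y$, the change in $\beta_j(w,y)$ is $\pm\zeta\nu(w)\mathbf 1[y=1]$. We bound the denominator of LC using (2). The cross term in the numerator then vanishes, because $\sum(\pi_0-\pi_1)=0$. So the two laws have divergence at most
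$$2\,\mathrm{LC}(Q_0,Q_1)+6\zeta^2\sum_w\frac{\nu(w)^2}{\bar Q(w,0)+\bar Q(w,1)}\qquad\text{if }i=j,$$
$$2\,\mathrm{LC}(Q_0,Q_1)+6\zeta^4\sum_w\frac{\nu(w)^2}{\bar Q(w,1)}\qquad\text{if }i\ne j.$$
The extra factor $\zeta^2$ in the second line comes from $\beta_i\le\zeta\alpha_i$.

By (M2) and (M3), the sum over $i$ is at most $6\Delta^2/k^2$. Cascades from other seed sets do not depend on $x_{aj}$. One cascade therefore has divergence at most $6\rho\Delta^2/(sk^3)$, and $M$ cascades have total variation at most $0.02$.

*Step 3: the learner fails.* Draw $x$ uniformly, and then draw the weights. Guess $x_{ai}$ by comparing $f$ with the learner's average prediction on the leaves at $S_{ai}$. By Step 2 and (I1), each guess is wrong with probability at least $0.48$. So at least a sixth of the guesses are wrong with probability at least $(0.48-1/6)/(5/6)>0.37$.

With probability at least $0.36$, the event in (I2) also holds. Each wrong guess then forces a mean squared error of at least $\kappa^2/4$ over the leaves at that seed set. The total error is at least $\frac\rho6\cdot\frac12\cdot\frac{\kappa^2}4>\varepsilon$. Hence some fixed weight vector makes the learner fail with probability above $1/3$. ∎

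### A.2 Constructing Hiding Graphs

Let $B$ be a set of size $d$, and let $\alpha\le1/2$. An *$(\alpha,\xi)$-system* is a family of reals $(p_T)_{T\subseteq B}$ with
$$p_\emptyset=1,\qquad\sum_{|T|=1}|p_T|\le\frac32,\qquad\sum_{|T|\ge2}|p_T|\le\alpha,\qquad\Big\|\sum_Tp_T\tau_T\Big\|_1\le\xi .$$

**Lemma 8.** *Suppose an $(\alpha,\xi)$-system has at most $J\ge2$ nonzero terms. For every $t$, there is a hiding graph with depth at most $t$, at most $dJ^t$ nodes, and leak $2\xi+\alpha^t$.*

*Proof.* Let $H_0$ be the empty graph. To build $H_{t+1}$, take a fresh set $B$ of $d$ nodes. For each $T\subseteq B$ with $|T|\ge2$ and $p_T\ne0$, add a disjoint copy of $H_t$, with edges from all its nodes to all of $T$.

Give $h\in B$ the coefficient $\delta_h=-p_{\{h\}}$. Multiply the coefficients in copy $T$ by $-p_T$. By induction, $\sum|\delta_h|\le3/2+3\alpha\le3$. The depth and size bounds are immediate.

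Let $\mu_t=\sum_{h\in H_t}\delta_h\tau_{R(h)}$, and let $\mu_t^T$ be this signed measure on copy $T$. A node in that copy reaches its old reachable set together with $T$. Therefore
$$\tau_\emptyset-\mu_{t+1}=\sum_Tp_T\tau_T+\sum_{|T|\ge2}p_T\,\tau_T\otimes(\mu^T_t-\tau_\emptyset).$$
So $\ell_t=\|\tau_\emptyset-\mu_t\|_1$ satisfies $\ell_0=1$ and $\ell_{t+1}\le\xi+\alpha\ell_t$. This gives $\ell_t\le2\xi+\alpha^t$. ∎

**Lemma 9.** *For $r\le1/40$, there is a $(1/2,\ e^{-1/(1600r)})$-system with $d=\lceil r^{-2}\rceil$.*

*Proof.* In this proof, $c=1/400$. On the open unit disk, define
$$g=\frac c{1-(1-c)z},\qquad\phi=1-zg=\frac{1-z}{1-(1-c)z},\qquad\chi=\exp\Big(\frac{-cz}{1-z}\Big).$$
Let $f=(1-z)\phi\chi=\sum_if_iz^i$, so that $f_0=1$.

*The coefficients are close to those of $1-z$.* We have $|g|\le1$ and $|\phi|\le2$. Since $\mathrm{Re}\frac z{1-z}>-\frac12$, we also have $|\chi|\le2$ and $|1-\chi|\le2c/|1-z|$. The identities $c\phi/(1-z)=g$ and $(1-z)\phi'=-g\phi$ give
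$$f'+1=(1-\phi\chi)-g\phi\chi-g\chi,\qquad|1-\phi\chi|\le|1-\phi|+|\phi||1-\chi|\le3|g| .$$
Thus $|f'+1|\le9|g|$. The squared coefficients of $g$ sum to $c/(2-c)\le c$. By Parseval's identity,
$$(f_1+1)^2+\sum_{i\ge2}i^2f_i^2\le81c .$$
So $|f_1|\le3/2$, and Cauchy–Schwarz gives $\sum_{i\ge2}|f_i|\le9\sqrt c<1/2$.

*The function is small near 1.* For $|u|\le2$, the point $z=(1-r)(1-r+ru)$ satisfies $|z-(1-2r)|<2r$. Hence $|1-z|\le4r$ and $\mathrm{Re}\frac1{1-z}\ge\frac1{4r}$, so $|f(z)|\le8re^{c-c/(4r)}$. By Cauchy's estimate on $|u|=2$, the Taylor coefficients of $u\mapsto f(z)$ have $\ell_1$ norm at most
$$16re^{c-c/(4r)}\le\tfrac12e^{-c/(4r)} .$$

*Truncation.* Let $P(z)=\sum_{i\le d}f_i(1-r)^iz^i$. The omitted coefficients have $\ell_1$ norm at most $\frac12e^{-1/r}$, and substituting $1-r+ru$ for $z$ does not increase this norm. So the coefficients of $P(1-r+ru)$ have $\ell_1$ norm at most $e^{-c/(4r)}$.

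For $|T|=i$, set $p_T=f_i(1-r)^i/\binom di$. The measure $\sum_Tp_T\tau_T$ is constant on sets of each size. Its total mass on sets of size $j$ is the coefficient of $u^j$ in $P(1-r+ru)$. All four conditions follow. ∎

### A.3 Proof of Theorem 1

**Lemma 10.** *Let $r\le1/2$, and let $k_0\ge2$ be an integer. Suppose $H$ is a hiding graph with depth $t$ and leak $\ell\le1/(40k_0^4)$. For every $n\ge20k_0|H|$, some DAG with $n$ nodes and depth at most $t+5$ has*
$$M_G(r,\varepsilon)=\Omega\Big(\frac n\varepsilon\min\{k_0,\varepsilon^{-1/4}\}\Big)$$
*for all $\varepsilon$ below an absolute constant. This holds even with weights in $[n^{-8},1-n^{-8}]$.*

*Proof.* Take the read-out network with $s=\lceil n/4\rceil$ sources and $k_0$ selectors. Add copies $H_1,\dots,H_{k_0}$ of $H$. Each source has edges to all selectors and to all nodes of all copies. Each node of $H_j$ has edges to $y_j$ and to the hub. The remaining nodes, at least $n/2$ of them, are leaves.

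Fix $2\le k\le k_0$, and give weight 0 to the source edges into copies and selectors beyond the first $k$. All edges out of nodes of the copies have weight 1. Put
$$\gamma=\frac1{5k},\qquad\Lambda=\sum_h|\delta_h|\le3,\qquad\sigma=\sum_h\delta_h\in[1-\ell,1+\ell].$$
Say that an edge has *rate* $\theta$ if its weight is $1-e^{-\theta}$. Writing $x$ for $x_{aj}$, give the edge from $a$ to $h\in H_j$ the rate $\gamma(|\delta_h|+x\delta_h)$. Give $(a,y_j)$ the rate $\gamma\sigma(1-x)$.

When $a$ is seeded, let $W=\tilde A\cap H_j$. Let $Z$ indicate that $H_j$ has an active node, and let $Y$ indicate that $a$ reaches $y_j$. We check that this is a $k$-mask.

*(M1).* We have $\Pr_x[Y=0]=e^{-\gamma(\Lambda+\sigma)}\ge1-1/k$, and $Y=0$ forces $W=\emptyset$.

*(M2).* We have $\Pr_x[Z=0]=e^{-\gamma(\Lambda+\sigma x)}$. So $\nu$ is supported on $\emptyset$, and
$$\Delta=e^{-\gamma\Lambda}(1-e^{-\gamma\sigma})\ge\frac1{10k}.$$
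Moreover, $\bar Q(\emptyset,0)\ge1$ and $\bar Q(\emptyset,1)\ge\Pr_0[Z=0,Y=1]=\Delta$. The two sums are thus at most $\Delta^2$ and $\Delta\le10k\Delta^2$.

*(M3).* Let $x$ vary over $[0,1]$, and let $A'$ be the active set in $H_j$. The derivative of an expectation with respect to an edge's rate equals the change caused by forcing that edge to be live. Hence
$$\frac d{dx}\mathrm{Law}_x(W)=\gamma\,\mathbb E_x\sum_h\delta_h\big(\tau_{A'\cup R(h)}-\tau_{A'}\big).$$
Fix $A'$. Consider the Markov kernel that removes the elements of $A'$ from a set and then adds a sample from $\tau_{A'}$. It sends $\tau_R$ to $\tau_{A'\cup R}$ for every $R$. So the derivative has $\ell_1$ norm at most
$$\gamma\Big\|\sum_h\delta_h\tau_{R(h)}-\sigma\tau_\emptyset\Big\|_1\le2\gamma\ell .$$
By (M1), $\|Q_0-Q_1\|_1$ equals the distance between the two laws of $W$. Therefore $\mathrm{LC}(Q_0,Q_1)\le2\gamma\ell\le1/(100k^5)\le\Delta^2/k^3$.

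*Choice of parameters.* We have $\kappa\ge1/(3200k^2)$. So we can take $k=\min\{k_0,\Theta(\varepsilon^{-1/4})\}$ with $\rho=50\varepsilon/\kappa^2\le1$. With the weights above, cascades on $G$ are exactly ideal.

Now move each weight to the nearest point of $[n^{-8},1-n^{-8}]$. Under the natural coupling, a cascade with a nonempty seed set changes with probability at most $n^{-6}\le\kappa/2$. This gives (I2). The expected number of such cascades is $\rho M\le0.01\,sk^5\le0.01\,n^6$, which gives (I1). Lemma 7 completes the proof. ∎

To prove Theorem 1, apply Lemmas 8 and 9 with $J=2^d$ and $t=\lceil1/r\rceil$. The resulting hiding graph has $2^{O(1/r^3)}$ nodes and leak $3e^{-1/(1600r)}$. Lemma 10 then applies with $k_0=e^{\Omega(1/r)}$. ∎

## B Proof of Theorem 3

We use the following aggregation result. Suppose we have $N$ independent copies of $(S,\xi)$, where $\xi\in[-1,1]$ and $f(S)=\mathbb E[\xi\mid S]$. For any finite class $\mathcal G$ of $[0,1]$-valued functions, some estimator $\hat f$ in its convex hull satisfies
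$$\mathbb E\|\hat f-f\|^2\le\min_{g\in\mathcal G}\|g-f\|^2+\frac{8\ln|\mathcal G|}N .$$
This is Theorem 4.2 of [13] with $\beta=8$, which applies because $u\mapsto e^{-(u-\xi)^2/8}$ is concave for $|u-\xi|\le2$. The method goes back to Catoni and Yang.

Now let $(g_p)_{p\in[0,1]^d}$ be a family of $[0,1]$-valued functions that is 1-Lipschitz in each coordinate of $p$. A grid of mesh $1/(dN)$ approximates each member uniformly within $1/N$. Aggregating over the grid gives
$$\mathbb E\|\hat f-f\|^2\le\inf_p\|g_p-f\|^2+\frac{11\,d\ln(dN+1)}N .\tag{3}$$

Let layer $V_j$ contain the nodes $v$ for which the longest path ending at $v$ has $j$ nodes. Split the cascades into $D$ batches of size $N$, and put $\eta=11n\ln(nN+1)/N$.

**The DIC model.** We claim that the first $j$ batches give estimates with $\mathbb E\|\hat\Phi_U-\Phi_U\|^2\le j\eta$ for every $U\subseteq V_{\le j}$. For $j=0$, take $\hat\Phi_\emptyset=1$.

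For $j\ge1$, write $U_0=U\cap V_{<j}$ and $U_1=U\cap V_j$. Let $T$ be the set of nodes with a live edge into $U_1$. It contains each $u\in V_{<j}$ independently with probability $p^*_u=1-\prod_{v\in U_1}(1-w_{uv})$, where non-edges have weight 0. It is also independent of $A\cap V_{<j}$. Hence
$$\Phi_U(S)=\mathbf 1[S\cap U_1=\emptyset]\ \mathbb E_{T\sim p^*}\Phi_{U_0\cup T}(S).$$

Define $g_p$ by replacing $p^*$ with $p$ and each $\Phi_{U_0\cup T}$ with its earlier estimate. This function is multilinear in $p$ and $[0,1]$-valued, so it is 1-Lipschitz in each coordinate. By convexity, $\mathbb E\|g_{p^*}-\Phi_U\|^2\le(j-1)\eta$. Condition on the earlier batches, and apply (3) to batch $j$ with the labels (1). This proves the claim.

Output $\hat F_v=1-\hat\Phi_{\{v\}}$. The expected error is at most $D\eta$, which is at most $\varepsilon/3$ for some $N=O(\frac{Dn}\varepsilon\log\frac n\varepsilon)$. Markov's inequality finishes the proof.

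**The DLT model.** In a DAG, the threshold of $v$ is independent of the states of its in-neighbors. So $f_v=rF_v$ satisfies $f_v(S)=\sum_uw_{uv}f_u(S)$ for $v\notin S$.

For $v\notin S$, use the label $\mathbf 1[v\in\tilde A]$ and the candidates $g_p=\min\{1,\sum_up_u\hat f_u\}$, where $u$ ranges over the in-neighbors of $v$. For $v\in S$, set both to $r$. Since $\sum_uw_{uv}\le1$, the same induction gives $\mathbb E\|\hat f_v-f_v\|^2\le D\eta$. Output $\min\{1,\hat f_v/r\}$, and choose $N$ so that $D\eta\le r^2\varepsilon/3$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 4

Let $t=8b+1$, $K=\lceil r^{-1/2}\rceil$ and $d=tK$. Let $L_1,\dots,L_t$ be the Lagrange basis polynomials for the points $1,\dots,t$, and put $a_i=L_i(1/K)-L_i(0)$. Then $\alpha=\sum_i|a_i|=O_t(\sqrt r)$. Every polynomial $q$ of degree below $t$ satisfies
$$q(0)-q(1)+\sum_ia_i\,q(iK)=0 .$$

Spread the masses $1,-1,a_1,\dots,a_t$ uniformly over the subsets of $B$ of sizes $0,1,K,\dots,tK$, respectively. Taking $q(j)=\binom j{|U|}$ shows that $\sum_{T\supseteq U}p_T=0$ whenever $|U|<t$.

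By Carathéodory's theorem, each uniform distribution can be replaced by a distribution on at most $d^t$ sets of the same size, without changing these sums. At most $J=(t+2)d^t$ nonzero terms remain.

Expanding the product measure gives $\tau_T=\sum_{U\subseteq T}r^{|U|}\omega_U$. Here $\omega_U$ puts mass $(-1)^{|U\setminus U'|}$ on each $U'\subseteq U$. Therefore
$$\Big\|\sum_Tp_T\tau_T\Big\|_1\le\sum_U(2r)^{|U|}\Big|\sum_{T\supseteq U}p_T\Big|\le\sum_{j\ge t}(2rd)^j=O_t(r^{t/2}).$$

Lemma 8 gives a hiding graph with depth at most $t$, size $r^{-O(t^2)}$ and leak $O_t(r^{4b+1/2})$. For small $r$, Lemma 10 applies with $k_0=\lceil r^{-b}\rceil$. ∎

### C.2 Proof of Theorem 5

Here we hide the triggers differently. We use so many of them, each with unknown weights, that with high probability none fires twice.

**The mask.** Let $L$ be the least integer with $(r/(1-r))^L\le1/(45k^4)$, so that $L=O_r(\log k)$. Let $|B|=L$. Define a distribution $\mu_x$ on *patterns*, which are subsets of $B\cup\{y\}$:

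* The empty pattern has mass $1-1/k$.
* The patterns $\{y\}$ and $B\cup\{y\}$ each have mass $1/(3k)$.
* A further mass $1/(3k)$ is spread uniformly over the sets $T\cup\{y\}$ with $T\subseteq B$ and $|T|\equiv x\pmod 2$.

Draw $K\sim\mathrm{Bin}(N,1/N)$, with $N$ chosen below, and take the union of $K$ independent patterns. Let $Y$ indicate that the union contains $y$, and let $Z$ indicate that it meets $B$. Let $W$ consist of $K$ and the retained part of the union in $B$. Condition (M1) is immediate. We will use $\mathbb EK^2\le2$ and $\Pr[K=1]\ge1/e$.

Put $m_x=\mu_x(\emptyset)+\mu_x(\{y\})\ge1/2$ and $\eta=m_0-m_1=2^{1-L}/(3k)$. Then
$$\nu(K,\emptyset)=\Pr[K]\,d_K,\qquad\text{where } d_K=m_0^K-m_1^K\le K\eta\, m_0^{K-1},$$
and $\nu$ vanishes elsewhere. So $\eta/e\le\Delta\le\eta$.

Given $K\ge1$, we have $\Pr_0[Z=0]=m_0^K$ and $\Pr_0[Z=0,Y=1]\ge m_0^{K-1}/(3k)$. The sums in (M2) are therefore at most $4\eta^2$ and $6k\eta^2$. Since $6e^2<45$, (M2) holds.

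For (M3), the probability that a pattern lies inside a set $C$ depends on $x$ only when $C=\{y\}$. The same is then true of the union. By Möbius inversion, given $K$, the two laws of the union differ by $(-1)^{|T|}d_K$ at each set $T\cup\{y\}$, and nowhere else.

After losses, the difference at each $o\subseteq B$ with $Y=1$ is $\pm d_Kr^L$. For $K\ge1$, the full pattern gives this outcome probability at least $\tau_B(o)/(3k)$. Hence
$$\mathrm{LC}(Q_0,Q_1)\le3k\,\mathbb E[d_K^2]\sum_{o\subseteq B}\frac{r^{2L}}{\tau_B(o)}\le6k\eta^2\Big(\frac r{1-r}\Big)^L\le\frac{\Delta^2}{k^3}.$$

**The graph.** Take the read-out network with $s=k$ and $\rho=1$. Let $\varepsilon$ and $M$ be as in Lemma 7. Add sets $B_1,\dots,B_k$ of $L$ nodes each, with weight-1 edges to the hub.

For each pair $(a,j)$, add $N$ triggers. Each has an edge of weight $1/N$ from $a$, and edges to all of $B_j\cup\{y_j\}$. Its outgoing weights are the indicator vector of an independent pattern drawn from $\mu_{x_{aj}}$. Finally, use as many leaves as there are other nodes. The depth is 6.

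To simulate a cascade from an ideal one, pick $K$ of the $N$ triggers uniformly for each $j$, and retain each with probability $r$. Real and simulated data can be coupled to agree unless some trigger fires in two cascades. For a given pair of cascades, this has probability at most $k/N$. So (I1) holds if $N\ge100kM^2$.

The same coupling for one cascade shows that the random leaf value $F_v(S_{ai})$ has the ideal value as its mean. For two cascades, it shows that the variance is at most $k/N$. All leaves have the same value. By Chebyshev's inequality and a union bound over the $k^2$ seed sets, (I2) holds if $N\ge400k^3/\kappa^2$.

Our bounds on $\Delta$ do not depend on $N$, so some $N=k^{O_r(1)}$ meets both requirements. Then $1/\varepsilon\le n=k^{O_r(1)}$, and Lemma 7 gives $M_{G,\mathcal P}(r,\varepsilon)=\Omega(k^2/\varepsilon)$.

**The upper bound at rate $1/2$.** Let the weights on $G$ be arbitrary. If $U$ avoids the hub, the relay and the leaves, then
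$$\Phi_U(S_{ai})=\mathbf 1[y_i\notin U]\,\Phi_U(\{a\}).$$
This is a family with $k$ parameters. We estimate all such $\Phi_U$ from one batch, using (1) and (3).

If $v$ is the hub, the relay or a leaf, then $\Phi_{\{v\}}=1-\omega+\omega\,\mathbb E_{T\sim p}\Phi_T$. Here $\omega$ is the product of the weights on the path from the hub to $v$, and $p$ lists the $k(L+1)$ weights into the hub. We estimate these functions from a second batch, as in Appendix B. This gives
$$M_{G,\mathcal P}(1/2,\varepsilon)=O\Big(\frac{kL}\varepsilon\log\frac k\varepsilon\Big)=O_r\Big(\frac{k\log^2k}\varepsilon\Big).$$
The ratio of the two bounds is $\Omega_r(k/\log^2k)$, which is at least $n^{c_r}$ for large $k$. ∎

### C.3 Proof of Theorem 6

For a DAG $H$ and arbitrary reals $\delta_\emptyset$ and $(\delta_h)_{h\in H}$, define
$$\nu=\delta_\emptyset\tau_\emptyset+\sum_h\delta_h\tau_{R(h)},\qquad N(\gamma)=\sum_o|\nu(o)|\gamma^{|o|}.$$
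Let $\alpha=r/2$ and $\psi(\gamma)=\big(\frac{r^2}6(\gamma-\frac12)\big)^{1/\alpha}$. We prove by induction on $|H|$ that $N(\gamma)\ge|\delta_\emptyset|\psi(\gamma)$ on $[1/2,1]$. The theorem is the case $\gamma=1$. The empty graph is trivial, and by scaling we may assume $\delta_\emptyset=1$.

Put $\rho=1-r+r\gamma$ and $\Lambda(\gamma)=\sum_h|\delta_h|\rho^{|R(h)|}$. On sets containing $h$, the measure $\nu$ equals $\tau_{R(h)}\otimes\nu_h$, where
$$\nu_h=\delta_h\tau_\emptyset+\sum_{g\ne h:\ h\in R(g)}\delta_g\,\tau_{R(g)\setminus R(h)} .$$
This is an instance on the smaller DAG $H-R(h)$. Let $N_h$ be its associated function. By induction,
$$N'(\gamma)=\sum_hr\rho^{|R(h)|-1}N_h(\gamma)\ \ge\ r\,\psi(\gamma)\Lambda(\gamma).\tag{4}$$

The polynomial $P(z)=1+\sum_h\delta_hz^{|R(h)|}$ satisfies $P(1-r+ru)=\sum_o\nu(o)u^{|o|}$. So $|P|\le1+\Lambda$ on the disk $|z|\le\rho$, and $|P|\le N$ on the internally tangent disk $|z-(1-r)|\le r\gamma$.

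The map $w=(\rho+z)/(\rho-z)$ sends the two boundary circles to the lines $\mathrm{Re}\,w=0$ and $\mathrm{Re}\,w=1/\theta$, where $\theta=r\gamma/(1-r)\in[\alpha,1]$. It sends $0$ to $1$. Hadamard's three-lines theorem gives
$$1=P(0)\le(1+\Lambda)^{1-\theta}N^\theta .$$

If $N(\gamma)>1/2$, the claim holds at $\gamma$. Otherwise, $N\le1/2$ throughout $[1/2,\gamma]$. On that interval, $|P(\rho)|\le N$ gives $\Lambda\ge1/2$, and so $\Lambda\ge(1+\Lambda)/3\ge N^{-\alpha}/3$. By (4),
$$N^\alpha N'\ \ge\ r\psi/3\ =\ \psi^\alpha\psi' .$$
Integrating from $1/2$, where $\psi$ vanishes, gives $N(\gamma)\ge\psi(\gamma)$. ∎
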